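# Reverse engineering discrete dynamical systems from a single time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Just estimated the data requirements of the Laubenbacher–Stigler algorithm under the assumption that the input vectors are drawn at random. In a time series, each input is instead produced by the network. We determine the data requirements for one trajectory of a random network of $n$ genes over a finite field, observed without noise or interventions. After $c\ln n$ steps, the number of parsimonious models for a gene is $n^{\chi(c)+o(1)}$, where $\chi$ is given by an entropy formula, and no algorithm can produce a substantially shorter list of candidates. At an explicit value of $c$ this number becomes bounded. Barring a local degeneracy, the algorithm with preprocessing finds the true rule at that threshold. A positive fraction of the nonconstant rules can be recovered from a series of logarithmic length if and only if the network is in the chaotic regime.

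## 1 Introduction

The algorithm of Laubenbacher and Stigler [13], which we call the *LS-algorithm*, was designed to reconstruct a biochemical network from discretized time series. Just [10] proved that a version with preprocessing (see also [9]) needs only $O(\ln n)$ data points to find a rule with a bounded number of variables. Like the earlier bounds in [1] and [12], his theorem assumes independent, uniformly distributed inputs. He observed that time series violate this assumption, and asked how far the dynamics of a network limits the resolution of the data it generates [10, Section 4]. Perkins and Hallett [17] later allowed correlated samples, but their inputs still come from an external stochastic process.

We study the question when the data are a single deterministic trajectory of a random network of the kind introduced by Kauffman [11]. Such networks have an ordered and a chaotic regime, separated by average sensitivity one [6], [20]. We prove that this is also the boundary between impossibility and possibility of reverse engineering from $O(\ln n)$ steps. In the chaotic regime we find the leading constant of the data requirement, gene by gene. The lower bound holds even for algorithms that are told the rules of all other genes.

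The constant has the form $\max_U |U|/H(U)$, where $H(U)$ is a conditional entropy. Thresholds of this form are known for independent random designs, from work of Malyutov [15], Atia and Saligrama [2], and Scarlett and Cevher [19]. The difficulty here is that all randomness is fixed at time zero. The classical analysis of Kauffman networks [7], [8], [14] applies while the ancestors of a gene form a tree, which lasts for about $\ln n/(2\ln K)$ steps when each gene has $K$ regulators. Identifying these regulators in a Boolean network takes at least about $K\ln n/\ln 2$ steps, so feedback cannot be ignored. The long-time results of [4] and [16] concern a stochastic substitute for the dynamics, which receives new randomness at every step.

Our proof finds a source of randomness inside the deterministic system. Some entries of the update rules are consulted so rarely that, at every step, a few are being read for the first time. Chaos amplifies these entries until they determine the states of typical genes. A large deviation estimate, uniform over all small perturbations, lets us repeat this argument often enough to cover the whole series.

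Section 2 introduces the model and formulates the problem. Section 3 contains the theorems and their proofs, and Section 4 summarizes and discusses them. The main statements can be read directly after Subsection 2.3, given the notation introduced in Corollary 9.

## 2 Mathematical background

We write $[n]=\{1,\dots,n\}$ and fix a field $F$ with $q$ elements. Polynomials have degree less than $q$ in each variable and are identified with functions. The *support* of a polynomial is the set of indices of its variables. "With high probability" (whp) means with probability tending to one as $n\to\infty$, and $n$ is always assumed large. The letter $C$ denotes positive constants that depend only on the ensemble defined below. Entropies use natural logarithms.

### 2.1 The setting in a nutshell

- Fix $K\ge2$. A *table* is a function $f:F^K\to F$. We fix a probability distribution on tables, the *ensemble*.
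- The ensemble is *symmetric*: it is unchanged when a permutation of $F$ is applied to any one argument. It is also *positive*: every table has nonzero probability.
- Each gene $u\in[n]$ receives *regulators* $u1,\dots,uK$, chosen uniformly from $[n]$, and a table $f_u$ from the ensemble. All these choices are independent. The collection of regulators is the *wiring*.
- The *rule* of $u$ is $h_u(x)=f_u(x_{u1},\dots,x_{uK})$. We put $\Phi=(h_1,\dots,h_n)$.
- The state $x(0)\in F^n$ is uniform and independent of the network, and $x(t+1)=\Phi(x(t))$.
- Throughout, $v$ is a fixed gene. Its data set is $D_T=\{\langle x(t),x_v(t+1)\rangle:0\le t<T\}$. A *model* is a polynomial that fits $D_T$.
- The *LS-algorithm with preprocessing* [10, Section 3.5] finds a smallest set $L$ that contains the support of a model. It returns the normal form of a model modulo the ideal of the inputs, for a lex order in which the variables of $L$ are smallest.

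The assumptions allow tables with independent, identically distributed entries of full support. They also allow ensembles that put nearly all their mass on canalizing tables.

**Definition 1** *For $I\subseteq[K]$ let $\theta_I=\Pr(f(y)\ne f(y'))$, where $y,y'$ differ exactly on $I$. By symmetry this depends only on $I$. The* sensitivity *is $\sigma=\sum_{i\in[K]}\theta_{\{i\}}$. The ensemble is* chaotic *if $\sigma>1$.*

For Boolean tables whose entries are independently $1$ with probability $b$, we have $\sigma=2Kb(1-b)$.

### 2.2 Local entropies

For a word $\omega\in[K]^r$, following regulators defines the *ancestor* $u\omega$ of $u$ at *depth* $r$. A gene is its own ancestor at depth zero.

For distributions on $F$ we write $|\mu-\mu'|$ for total variation distance, and use the Euclidean notation $\langle\mu,\mu'\rangle$ and $\|\mu\|_2$. A *profile* $P$ assigns a distribution $P_u$ to every gene, and
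$$\|P-Q\|=\frac1n\sum_u|P_u-Q_u|.$$
Let $(\Psi P)_u$ be the law of $f_u(X_1,\dots,X_K)$ for independent $X_i$ with laws $P_{ui}$. With $\upsilon$ denoting the uniform profile, put
$$s=\Big\lceil\frac{\ln n}{\sqrt{\ln\ln n}}\Big\rceil,\qquad p=\Psi^s\upsilon .$$
We will see that $p_v$ approximates the frequencies with which $v$ takes its values along the trajectory. Note that $C^s=n^{o(1)}$ for every constant $C$.

**Definition 2** *Fix the network and $r\ge1$. Put independent values $Z_\omega$ with laws $p_{v\omega}$ at the words $\omega\in[K]^r$. Propagate them through the tables to obtain values $X_i$ at the regulators and $Y$ at $v$. For $J\subseteq[K]^r$ let*
$$H_v(J)=H(Y\mid Z_\omega:\omega\notin J).$$
*Let $S\subseteq[K]$ be the set of arguments on which $f_v$ depends. Using $r=1$, define*
$$\chi_v(c)=\max_{U\subseteq S}\big(|U|-cH_v(U)\big),\qquad \tau_v=\max_{\emptyset\ne U\subseteq S}\frac{|U|}{H_v(U)} .$$
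*The* margin *$m_v$ is the least of the numbers $p_{vi}(a)$, $H_v(\{i\})$ and $H_v(\{ij':j'\ne j\})$, over $i\in S$, $a\in F$ and $j\in[K]$. We allow $\tau_v=\infty$, and set $\tau_v=m_v=0$ if $S=\emptyset$.*

For example, let $v$ be the sum of two Boolean genes that are on with frequencies $a$ and $b$. Then
$$\tau_v=\max\{1/\mathsf h(a),\ 1/\mathsf h(b),\ 2/\mathsf h(a+b-2ab)\},$$
where $\mathsf h$ is binary entropy. In the Boolean case, a positive margin means that no essential regulator is frozen or merely copies or negates a single gene.

### 2.3 The questions studied in this paper

**Definition 3** *Let $N_v(T)$ be the number of models of $D_T$ with at most $|S|$ variables. Let $\lambda_v^+$ be the least $T$ for which the LS-algorithm with preprocessing returns $h_v$. A* list algorithm *receives $x(0),\dots,x(T)$, the table $f_v$, and the regulators and tables of all other genes. It returns a set $\mathcal A$ of polynomials.*

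**Question 4** *How large is $N_v(T)$? How short can a list be if it is to contain $h_v$? How large is $\lambda_v^+$, and can another algorithm succeed sooner?*

**Proposition 5** *If $N_v(T)=1$, then the LS-algorithm with preprocessing returns $h_v$.*

**Proof:** The set $L$ has at most $|S|$ elements and supports a model, so by minimality it is the support of $h_v$. Every pattern in $F^L$ occurs among the inputs, since otherwise $L$ would support a second model. By [10, Lemma 16(i)], when every pattern on $L$ occurs, a polynomial supported in $L$ is its own normal form for any lex order in which the variables of $L$ are smallest. □

### 2.4 Some facts about tree-like neighborhoods

Let $B_r(u)$ be the ball of radius $r$ about $u$ in the undirected multigraph of the wiring. Call $u$ *clean* if $B_{5s}(u)$ spans a tree.

**Lemma 6** *(i) $E|B_r(v)|\le2(2K)^r$, and $v$ fails to be clean with probability at most $n^{-1+o(1)}$.*

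*(ii) Suppose random variables $e_u\in[0,1]$ are defined in a way that commutes with relabeling the genes. Then $Ee_{v\omega}\le2(2K)^r(Ee_v)^{1/2}$ for $\omega\in[K]^r$.*

**Proof:** Each step of a walk has one of two directions and uses one of $K$ argument positions. Hence the expected number of paths of length $\ell$ from $v$ is at most $(2K)^\ell$. If $v$ is not clean, there is a walk from $v$ along $\ell\le10s+1$ distinct edges whose first repeated vertex is its last one. The expected number of these walks is at most $\ell(2K)^\ell/n$. This proves (i).

For (ii), let $n_u=|\{w:w\omega=u\}|$. Then $Ee_{v\omega}=E\frac1n\sum_un_ue_u$ and $\sum_un_u^2\le\sum_w|B_{2r}(w)|$. Apply the Cauchy–Schwarz inequality. □

The map of Derrida and Pomeau [6] is
$$G(d)=\sum_{I\subseteq[K]}\theta_I\,d^{|I|}(1-d)^{K-|I|}.$$
If the pairs $(X_i,X_i')$ are independent of one another and of $f$, and each disagrees with probability $d$, then $\Pr(f(X)\neq f(X'))=G(d)$. Put $\bar d=1-1/q$.

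**Lemma 7** *The map $G$ is increasing on $[0,\bar d]$. If $\sigma\le1$, then $G(d)<d$ on $(0,\bar d]$. If $\sigma>1$, there are $0<d_-<d^*<\bar d$ and $0<\beta<1$ such that $G(d^*)=d^*$, and $G$ maps $[d_-,\bar d]$ into its interior with Lipschitz constant $\beta$. In this case*
$$|G^r(d)-d^*|\le Cd^{-C}\beta^r\qquad(0<d\le\bar d).$$

**Proof:** Take $X$ uniform, and obtain $X'$ by resampling each coordinate with probability $d/\bar d$. Fourier expansion of the indicators of $\{f=a\}$ gives
$$1-G(d)=\sum_{j=0}^Kw_j(1-d/\bar d)^j,$$
where $w_j$ is their total expected Fourier weight on characters involving $j$ coordinates. Positivity of the ensemble gives $w_j>0$ and $w_0>1/q$. Thus $G$ is increasing and strictly concave on $[0,\bar d]$, with $G(0)=0$, $G'(0)=\sigma$ and $G(\bar d)<\bar d$. This settles the case $\sigma\le1$.

If $\sigma>1$, there is a unique positive fixed point $d^*$ in this interval, and $G'(d^*)<1$. Choose $d_-<d^*$ with $\beta=G'(d_-)<1$. Below $d_-$, each iteration multiplies $d$ by at least $G(d_-)/d_->1$. The orbit therefore enters $[d_-,\bar d]$ within $C\ln(1/d)+1$ steps. □

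The *tree network* has all finite words as genes, with the empty word $o$ as root. The regulators of $\omega$ are $\omega1,\dots,\omega K$, and tables and initial values are independent as before. Given a wiring in which $v$ is clean, the tables and initial values of its ancestors up to depth $5s$ are distributed as in the tree.

**Lemma 8** *In the tree network, let $P_\omega$, $\omega\in[K]^r$, be independent, identically distributed random distributions, independent of the tables at depths less than $r$. Put $d=1-E\|P_\omega\|_2^2$. Then*
$$E\|(\Psi^rP)_o-(\Psi^r\upsilon)_o\|_2^2=G^r(\bar d)-G^r(d).$$
*If $\sigma>1$ and $d>0$, then $E|(\Psi^rP)_o-(\Psi^j\upsilon)_o|\le Cd^{-C}\beta^{r/2}$ for all $j\ge r$.*

**Proof:** More generally, take independent, identically distributed pairs $(P_\omega,P'_\omega)$, independent of those tables. Sample independently from both profiles and propagate the two samples to the root. This shows that
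$$1-E\langle(\Psi^rP)_o,(\Psi^rP')_o\rangle=G^r(1-E\langle P_\omega,P'_\omega\rangle).$$
Every distribution has inner product $1/q$ with the uniform one, so expanding the square gives the identity. For the inequality, apply the identity and Lemma 7 to $P$ and to $\Psi^{j-r}\upsilon$. The parameter of the latter profile is $G^{j-r}(\bar d)\ge d^*$. □

**Corollary 9** *In the tree, $(\Psi^j\upsilon)_\omega$ converges in $L^2$ to a random distribution $p^*_\omega$. If $\sigma\le1$, this limit is almost surely a point mass. If $\sigma>1$, convergence is also almost sure and $E\|p^*_\omega\|_2^2=1-d^*<1$.*

*Define $\chi^*(c),\tau^*,m^*$ at the root as in Definition 2, using $p^*$. Then $(f_v,\chi_v(c),\tau_v,m_v)$ converges in distribution to $(f_o,\chi^*(c),\tau^*,m^*)$. For fixed $r$,*
$$H_v(U\times[K]^{r-1})-H_v(U)\to0\quad\text{in probability.}\tag{1}$$

**Proof:** The mean squared distance between the $r$-th and $j$-th terms is $G^r(\bar d)-G^j(\bar d)$ for $j\ge r$. It tends to zero, and does so exponentially when $\sigma>1$. Also $E\|p_o^*\|_2^2=1-\lim_jG^j(\bar d)$. The remaining statements follow from Lemma 6(i) and continuity of entropy. □

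For Boolean networks, $p^*$ is the local magnetization studied by Derrida and Flyvbjerg [5].

## 3 Results

### 3.1 The data requirement

**Theorem 10** *Fix $c,\varepsilon>0$ and let $T=\lfloor c\ln n\rfloor$.*

*(i) With high probability, $n^{\chi_v(c)-\varepsilon}\le N_v(T)\le n^{\chi_v(c)+\varepsilon}$.*

*(ii) For every list algorithm, $\Pr\big(h_v\in\mathcal A\text{ and }|\mathcal A|\le n^{\chi_v(c)-\varepsilon}\big)\to0$.*

*(iii) There is a constant $M$ such that $\limsup_n\Pr\big(\tau_v\le c-\varepsilon\text{ and }N_v(T)>M\big)\le\varepsilon$.*

*(iv) $\Pr\big(\tau_v\le c-\varepsilon,\ m_v\ge\varepsilon\text{ and }N_v(T)>1\big)\to0$.*

Some condition like the one on $m_v$ is necessary in (iv). Two genes that copy the same gene and start with the same value can never be distinguished.

**Corollary 11** *For all $\kappa,\varepsilon>0$,*
$$\Pr\Big(m_v\ge\kappa\ \text{ and }\ \Big|\frac{\lambda_v^+}{\ln n}-\tau_v\Big|>\varepsilon\Big)\to0 .$$

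**Proof:** If $m_v\ge\kappa$, then $H_v(U)\ge\kappa$ for nonempty $U\subseteq S$, so $\tau_v\le K/\kappa$. Apply Theorem 10 at the finitely many positive multiples $c$ of $\varepsilon/3$ up to $K/\kappa+\varepsilon$. When $c\ge\tau_v+\varepsilon/3$, part (iv) and Proposition 5 give $\lambda_v^+\le T$. When $c\le\tau_v-\varepsilon/3$, we have $\chi_v(c)\ge\kappa\varepsilon/3$. Part (ii), applied to the list of outputs up to time $T$, then gives $\lambda_v^+>T$. □

**Corollary 12** *Consider the expected fraction of all genes whose rule is nonconstant and is returned correctly from $\lfloor c\ln n\rfloor$ steps. For every algorithm it is at most $\Pr(0<\tau^*\le c)+o(1)$. For the LS-algorithm with preprocessing it is at least $\Pr(m^*>0,\ \tau^*<c)-o(1)$. In particular, some algorithm recovers a positive fraction for some $c$ if and only if $\sigma>1$.*

**Proof:** The bounds follow from Theorem 10(ii),(iv), Proposition 5 and Corollary 9 on letting $\varepsilon\to0$. If $\sigma\le1$, all limiting entropies vanish, so $\tau^*\in\{0,\infty\}$.

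If $\sigma>1$, then $p_o^*$ has at least two values in its support with positive probability. Since $p^*=\Psi p^*$ and the ensemble is positive, if support size $j$ has positive probability, so does support size at least $\min\{q,j^2\}$. Hence full support has positive probability. Now let all genes at depth two have full support, let the regulators of $o$ add their arguments, and let $f_o$ be nonconstant. On this event $m^*>0$ and $\tau^*<\infty$. □

**Example 13** *For uniformly random Boolean tables with $K=3$, the LS-algorithm with preprocessing recovers on average more than $87\%$ of the nonconstant rules from one series of length $O(\ln n)$.*

**Proof:** Here $\sigma=3/2$. Call a gene *live* if its $p^*$ is not a point mass. The probability $\ell>0$ of being live satisfies
$$\ell=\tfrac32\ell(1-\ell)^2+\tfrac{21}8\ell^2(1-\ell)+\tfrac{127}{128}\ell^3.$$
Thus $17\ell^2+48\ell=64$ and $\ell=0.9877\ldots$. After its frozen arguments are substituted, a table depends on at least two live arguments with probability $\frac{15}8\ell^2(1-\ell)+\frac{31}{32}\ell^3>0.955$. If this holds for all three regulators and $f_o$ is nonconstant, then $m^*>0$. Finally, $0.955^3>0.87$. □

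The rest of this section proves Theorem 10.

### 3.2 Time series of chaotic networks

Except in Lemma 18, we assume $\sigma>1$ in this subsection. Write $a_u(t)=(x_{ui}(t))_{i\in[K]}$.

**Definition 14** *The* forecast *$P^t_u$ is the law of $f(a_u(t))$, where $f$ is drawn from the ensemble conditioned on $f(a_u(t'))=x_u(t'+1)$ for all $t'<t$.*

*For a set $W$ of genes determined by the wiring, let $\mathcal H_t^W$ be the $\sigma$-field generated by the wiring, the tables of genes outside $W$, and $x(0),\dots,x(t)$. Let $W_\omega$ be the set of ancestors of $v\omega$ at depth $2s$, and let $W_J=\bigcup_{\omega\in J}W_\omega$.*

**Lemma 15** *(i) If $u$ has no ancestor of depth at most $j$ in $W$, then $x_u(t+1+j)$ is $\mathcal H^W_t$-measurable.*

*(ii) Let $v$ be clean, $r\le s$, $J\subseteq[K]^r$ and $W=W_J$. The values $x_{v\omega}(t+2s+1)$, $\omega\in J$, are $\mathcal H_{t+1}^W$-measurable. Given $\mathcal H_t^W$, they are independent with laws $(\Psi^{2s}P^t)_{v\omega}$.*

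**Proof:** The value in (i) is computed from $x(t)$ and the tables of those ancestors.

Given the wiring, specifying $x(0),\dots,x(t)$ imposes a separate condition on each table. Hence, given $\mathcal H_t^W$, the values $x_w(t+1)$, $w\in W$, are independent with laws $P_w^t$. The values in (ii) are computed from these along disjoint trees whose tables are known. □

The next theorem says that these conditional laws are almost independent of the past.

**Theorem 16** *For fixed $c$, with probability at least $1-e^{-\sqrt{\ln n}}$,*
$$\|\Psi^{2s}P^t-p\|\le e^{-\sqrt{\ln n}}\qquad\text{for all }t\le c\ln n.$$

We need four lemmas. The first provides the source of randomness.

**Lemma 17** *In the tree network, $1-E\|P_o^t\|_2^2\ge C^{-1}(t+1)^{-C}$.*

**Proof:** If $a_o(t)$ has not occurred earlier, positivity implies that $P_o^t$ gives every value probability at least $1/C$. This happens whenever the first regulator takes a new value. It therefore suffices to bound from below the probability that $x_o(t)$ differs from $x_o(0),\dots,x_o(t-1)$.

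The supports of $(\Psi^j\upsilon)_o$ decrease with $j$, so they all contain the support of $p_o^*$. By Corollary 9 there are distinct $a,b\in F$ and $\kappa>0$ such that, with positive probability, both $a$ and $b$ have mass at least $\kappa$ under $(\Psi^j\upsilon)_o$ for every $j\ge0$. Call such a gene *balanced*.

Consider the following event. For each $0\le i<m$, the gene $1^i$ outputs $a$ if its first two arguments equal $a$, and outputs $b$ otherwise. The genes $1^i2$, $0\le i<m$, and $1^m$ are balanced. These requirements concern disjoint sets of tables, so the event has probability at least $C^{-m-1}$.

Condition on tables in this event. The values $x_o(t')$ are independent, since they use initial values at different depths. The event $x_o(t')=a$ is an intersection of $\min\{m,t'\}+1$ independent events with probabilities in $[\kappa,1-\kappa]$. So $a$ first occurs at time $t$ with probability at least
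$$\kappa^{m+1}\big(1-t(1-\kappa)^{m+1}\big)\prod_{i\ge1}\big(1-(1-\kappa)^i\big).$$
Choose $m\le C\ln(t+2)$ so that the middle factor is at least $1/2$. □

Let $d(x,x')$ denote the fraction of coordinates in which two states differ. For $\xi,e\in F^n$, the *perturbed trajectory* of $(\xi,e)$ starts at $\xi$ and follows $\Phi$, except that $e$ is added to the state at time $s$. The next proof uses the product formula for the probability of a trajectory, as in [18], together with a change of measure in the spirit of [3].

**Lemma 18** *Let $\sigma$ be arbitrary. Fix $\xi,\xi'\in F^n$ and $n^{-1/2}\le\gamma\le1$. With probability at least $1-1/n$, the following holds for all $e,e'$ with at most $\gamma n$ nonzero coordinates each. The distances $d_j$ at time $j$ between the perturbed trajectories of $(\xi,e)$ and $(\xi',e')$ satisfy*
$$|d_{j+1}-G(d_j)|\le C\gamma^{1/4}\qquad(0\le j<3s).$$

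**Proof:** First fix $e,e'$. Let $O$ be the array whose row $O_u\in(F^2)^{3s}$ lists the two outputs of $u$ at times $1,\dots,3s$, before $e,e'$ are added. Any candidate for $O$ determines the array $R$ of pairs of states at times $0,\dots,3s-1$. Let $\mu$ be the empirical distribution of the rows of $R$. It determines $d_0,\dots,d_{3s-1}$, and it has at most $(n+1)^{q^{6s}}=\exp(n^{o(1)})$ possible values.

Let $\nu_\mu$ be the law of the row obtained by applying one random table, entry by entry, to $K$ independent rows with law $\mu$. The network produces $O$ exactly when, for every $u$, the table $f_u$ maps the rows $R_{u1},\dots,R_{uK}$ to $O_u$. For a fixed array these events are independent, so
$$\Pr(O)=\prod_u\nu_\mu(O_u).$$
Under $\nu_\mu$, the two outputs at time $j+1$ disagree with probability $G(d_j)$.

Call $O$ *bad* if for some $j$ its fraction of disagreements at time $j+1$ differs from $G(d_j)$ by more than $\eta$. The bad arrays with a given $\mu$ lie in a set whose $\nu_\mu^{\otimes n}$-measure is at most $6s\,e^{-2\eta^2n}$, by Hoeffding's inequality. Summing over $\mu$, the probability of a bad array is at most $\exp(n^{o(1)}-2\eta^2n)$.

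There are at most $\exp(C\sqrt\gamma\,n)$ pairs $e,e'$. Take $\eta$ to be a large constant times $\gamma^{1/4}$ and sum over them. Adding $e,e'$ changes the distance at time $s$ by at most $2\gamma$. □

**Lemma 19** *There is a constant $\delta_0>0$ such that for each $\delta\in[\beta^s,\delta_0]$ the following holds with probability at least $1-\beta^{s/5}$. Every profile $Q$ with $\|Q-p\|\le\delta$ satisfies*
$$\|\Psi^jQ-p\|\le C\delta^{1/16}\qquad(0\le j\le2s).$$

**Proof:** Put $\gamma=\sqrt\delta$. Call $(\xi,\xi')$ *exceptional* if $|d(\xi,\xi')-\bar d|>\delta$ or the conclusion of Lemma 18 fails. The expected fraction of exceptional pairs is at most $2/n$. By Lemmas 6 and 8 and Markov's inequality, the network has the following properties with the stated probability:

- At most a fraction $n^{-1/2}$ of the pairs are exceptional.
- At most a fraction $n^{-1/2}$ of the genes are not clean.
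- $\|\Psi^jp-p\|\le\beta^{s/4}$ for all $j\le2s$.

Fix such a network. For a pair that is not exceptional and perturbations as in Lemma 18, Lemma 7 shows inductively that $d_j\in[d_-,\bar d]$ for $j\ge1$, provided $\delta_0$ is small. Consequently
$$|d_j-d^*|\le\beta^{j-1}+C\delta^{1/8}\le C\delta^{1/8}\qquad(s\le j\le3s).\tag{2}$$

Given $Q$, draw $\xi$ uniformly. At a clean gene $u$, the value $\Phi^s(\xi)_u$ has law $p_u$. Modify each coordinate of $\Phi^s(\xi)$ by a maximal coupling, with independent auxiliary randomness, so that it acquires the law $Q_u$. The expected fraction of changed coordinates is at most $2\delta$, so the fraction exceeds $\gamma$ with probability at most $2\sqrt\delta$. Now apply $\Phi^j$, where $j\le2s$. At a clean gene $u$ the result has law $(\Psi^jQ)_u$, because the modified values at its ancestors of depth $j$ are independent.

Carry out this construction independently for two profiles $Q,Q'$ within $\delta$ of $p$, and take the expected distance between the results. By (2),
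$$\Big|\frac1n\sum_u\langle(\Psi^jQ)_u,(\Psi^jQ')_u\rangle-(1-d^*)\Big|\le C\delta^{1/8}.$$
Use this for $(Q,Q)$, $(Q,p)$ and $(p,p)$. The mean squared Euclidean distance between $\Psi^jQ$ and $\Psi^jp$ is then at most $C\delta^{1/8}$. The Cauchy–Schwarz inequality and the third property finish the proof. □

**Lemma 20** *There is a constant $0<\alpha<1$ with the following property. Let $\beta^s\le\varepsilon<1$ and $t\ge0$, and let $A$ be the event that $\|\Psi^{2s}P^{t'}-p\|\le\varepsilon$ for all $0\le t'<t-2s$. Then, for some $r\in[s]$,*
$$E\big[1_A\|\Psi^{r-1}P^t-p\|\big]\le C(t+1)^C\varepsilon^\alpha .$$

**Proof:** For $r\in[s]$, let the *record* consist of the tables of the ancestors of $v$ at depths less than $2s$, and the states of its ancestors at depths at most $r$ up to time $t$. The quantity $g=|(\Psi^{r-1}P^t)_v-p_v|$ is a function of the record. By symmetry among the genes, we must bound $E[1_Ag]$. In the tree network, Lemmas 8 and 17 give
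$$E_{\rm tree}\,g\le C(t+1)^C\beta^{r/2}.\tag{3}$$

Define the *ideal* law of the record as follows. The tables and the states up to time $2s$ are as in the tree. At each later time, the vector of states at depth $r$ is drawn afresh from $\nu=\bigotimes_{\omega\in[K]^r}p_{\omega}$, and the other states are updated by the tables. Note that $\nu$ is determined by the recorded tables.

In the tree, given all tables, these later vectors are independent of one another and of the record up to time $2s$. At time $t'$ the vector has law $\bigotimes_\omega(\Psi^{t'}\upsilon)_\omega$. By Lemma 8, the tree law and the ideal law are within total variation distance $CtK^r\beta^{s/2}$.

Now condition on a wiring in which $v$ is clean, and take $W=W_{[K]^r}$. The record up to time $2s$ is $\mathcal H_0^W$-measurable and is distributed as in the tree. By Lemma 15, the law of the depth-$r$ vector at time $t'+2s+1$, given $\mathcal H_{t'}^W$, differs from $\nu$ by at most
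$$e_{t'}=\sum_{\omega\in[K]^r}|(\Psi^{2s}P^{t'})_{v\omega}-p_{v\omega}|.$$
This number is $\mathcal H_{t'}^W$-measurable. Couple the successive vectors maximally with independent draws from $\nu$. This produces an ideal record, and the conditional probability of a mismatch at step $t'$ is at most $e_{t'}$.

Let $\Sigma=\sum_{t'<t-2s}e_{t'}$ and $\zeta=\varepsilon^{1/4}$. Then
$$\Pr(\text{some mismatch},\ \Sigma\le\zeta)\le E\sum_{t'}e_{t'}1_{\{e_0+\dots+e_{t'}\le\zeta\}}\le\zeta.$$
Without the conditioning on the wiring, Lemma 6(ii) gives $E[1_A\Sigma]\le2t(2K^2)^r\varepsilon^{1/2}$. Markov's inequality bounds $\Pr(A,\ \Sigma>\zeta)$ by this quantity divided by $\zeta$. Adding these errors and the probability that $v$ is not clean to (3), we get
$$E[1_Ag]\le C(t+1)^C\big(\beta^{r/2}+(2K^2)^r\varepsilon^{1/4}\big).$$
Put $B=2K^2/\beta$ and $r=\lceil\ln(1/\varepsilon)/(8\ln B)\rceil$. Then $r\in[s]$, and the lemma holds with $\alpha=\ln(1/\beta)/(16\ln B)$. □

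**Proof of Theorem 16:** Let $\varepsilon_0=\beta^s$ and $\varepsilon_{i+1}=\varepsilon_i^{\alpha/64}$. Let $A_i$ be the event that $\|\Psi^{2s}P^t-p\|\le\varepsilon_i$ for all $t<2si$; the event $A_0$ is certain. We need only $i=O(\sqrt{\ln\ln n})$, and in this range
$$\ln(1/\varepsilon_i)=(\ln n)^{1-o(1)}.$$

For $2si\le t<2s(i+1)$, apply Lemma 20 with $\varepsilon=\varepsilon_i$. Its event $A$ contains $A_i$. Thus on $A_i$, apart from probability $C(t+1)^C\varepsilon_i^{\alpha/2}$, the profile $Q=\Psi^{r-1}P^t$ is within $\delta=\varepsilon_i^{\alpha/2}$ of $p$.

Lemma 19 holds for all such profiles simultaneously, so it applies to $Q$ although $Q$ depends on the network. With $j=2s-r+1$ it gives
$$\|\Psi^{2s}P^t-p\|\le C\varepsilon_i^{\alpha/32}\le\varepsilon_{i+1}.$$
Hence $\Pr(A_i\setminus A_{i+1})\le(\ln n)^{O(1)}\varepsilon_i^{\alpha/2}+\beta^{s/5}$. Sum over $i$. □

From now on $T=\lfloor c\ln n\rfloor$.

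**Corollary 21** *For fixed $r$, both of the following tend to zero in probability:*

*(i) $\max_{t\le T}\sum_{\omega\in[K]^r}|(\Psi^{2s}P^t)_{v\omega}-p_{v\omega}|$;*

*(ii) the total variation distance between $\bigotimes_\omega p_{v\omega}$ and the empirical distribution of $(x_{v\omega}(t))_{\omega\in[K]^r}$ over $t<T$.*

**Proof:** By Theorem 16 and Lemma 6(ii), the expectation in (i) is $O(Te^{-\sqrt{\ln n}/2})$. For (ii), use Lemma 15(ii) with $J=[K]^r$. The indicators of a given pattern, minus their conditional probabilities, are bounded martingale differences. Their average tends to zero by Chebyshev's inequality. Now use (i), and note that the first $2s+1=o(T)$ times are negligible. □

### 3.3 Time series of ordered and critical networks

**Lemma 22** *If $\sigma\le1$, then the fraction of times $t\le T$ with $x_v(t)\ne x_v(s)$ tends to zero in probability.*

**Proof:** Let $b_i=\max\{E\,d(x(t),x(s)):s\le t\le(2i+1)s\}$. If $v$ is clean and $s<t\le3s$, the pairs $(x_w(t-s),x_w(0))$ at its ancestors of depth $s$ are independent and disagree with probability $\bar d$. So $b_1\le G^s(\bar d)+o(1)=o(1)$.

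For this proof only, replace $s$ by $\tilde s=\lfloor c_0\ln n\rfloor$, also in the definitions of $b_i$, of cleanness and of perturbed trajectories. If $c_0>0$ is small enough, $v$ is still clean whp and $q^{6\tilde s}\le n^{1/2}$. The estimate $b_1=o(1)$ and the proof of Lemma 18 then remain valid.

Fix $0<\eta<\bar d$ and choose $\gamma>0$ with $G(\eta)+C\gamma^{1/4}\le\eta$, where $C$ is the constant of Lemma 18. Apply that lemma with $\xi=\xi'=x(0)$, $e=x(t)-x(\tilde s)$ and $e'=0$. By induction on time, outside an event of probability $1/n$,
$$d(x(t),x(\tilde s))\le\gamma\quad\Longrightarrow\quad d(x(t+j),x(\tilde s+j))\le\eta\ \text{ for all }j\le2\tilde s .$$
Therefore $b_{i+1}\le b_i/\gamma+\eta+1/n+b_1$. Since $\eta$ was arbitrary, $b_i=o(1)$ for each fixed $i$. A fixed $i$ covers all times from $\tilde s$ to $T$.

Finally, the tree calculation gives $E\,d(x(t),x(s))\le G^s(\bar d)+o(1)$ for $s\le t\le\tilde s$. Hence $\Pr(x_v(t)\ne x_v(s))=o(1)$ uniformly for $s\le t\le T$, and $s=o(T)$. □

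### 3.4 A lower bound for all algorithms

For nonempty $U\subseteq[K]$, let $\hat H(U)$ be the conditional entropy of $x_v(t+1)$ given $(x_{vi}(t))_{i\notin U}$, when $t$ is uniform in $\{0,\dots,T-1\}$.

**Lemma 23** *For every list algorithm and $\varepsilon>0$,*
$$\Pr\big(U\subseteq S,\ h_v\in\mathcal A,\ |\mathcal A|\le n^{|U|-\varepsilon}e^{-T\hat H(U)}\big)\to0.$$

**Proof:** Condition on everything except the regulators $vi$, $i\in U$. Each $y\in F^T$ defines a time series, obtained by forcing $v$ to take the values $y_1,\dots,y_T$. It therefore defines a list $\mathcal A_y$ and an entropy $\hat H_y$. The true series is one of these. In the series defined by $y$, the vector $w_t=(x_{vi}(t))_{i\notin U}$ depends only on $y_1,\dots,y_t$. Hence every conditional distribution $Q$ satisfies
$$\sum_y\prod_{t<T}Q(y_{t+1}\mid w_t)=1.$$
When $Q$ is the empirical conditional distribution belonging to $y$, the product equals $e^{-T\hat H_y}$. There are at most $(T+1)^{q^K}$ such distributions, so $\sum_ye^{-T\hat H_y}\le(T+1)^{q^K}$.

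The regulators of $v$ are distinct whp. If $U\subseteq S$, at most $K!$ choices with distinct regulators produce a given polynomial. Among the $n^{|U|}$ equally likely choices, the number with distinct regulators that realize the event is thus at most
$$K!\,n^{|U|-\varepsilon}\sum_ye^{-T\hat H_y}=o(n^{|U|}).\qquad\square$$

**Proof of Theorem 10(ii) and of the lower bound in (i):** If $\sigma>1$, Corollary 21(ii) with $r=1$ gives $\hat H(U)-H_v(U)\to0$ in probability. If $\sigma\le1$, Lemma 22 gives $\hat H(U)\to0$. In either case $T\hat H(U)\le(cH_v(U)+\varepsilon/2)\ln n$ whp. Apply Lemma 23 with $\varepsilon/2$ to each nonempty $U$. The term $U=\emptyset$ in $\chi_v$ is harmless, since a list of size less than one is empty. This proves (ii).

For the lower bound in (i), let $\mathcal A$ be the set of all models with at most $|S|$ variables. □

### 3.5 Elimination of false models

If $S=\emptyset$, then $N_v(T)=1$. If $\sigma\le1$, all $H_v(U)$ tend to zero in probability. The upper bound in (i) is then the trivial bound $N_v(T)\le Cn^{|S|}$, and the event $0<\tau_v\le c$ has vanishing probability. So assume $S\ne\emptyset$ and $\sigma>1$.

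Fix $r\ge2$. A gene is *attached* to $\omega\in[K]^r$ if it has an ancestor of depth at most $2s+r-1$ in $W_\omega$. Attached genes lie in $B_{5s}(v)$. A polynomial *avoids* $J\subseteq[K]^r$ if no gene in its support is attached to a word of $J$.

**Lemma 24** *Let $v$ be clean. If $w$ is attached to two different words, then these have the same first letter $i$, and $w\in B_{2r}(v)$. If $r=2$, then $w=vi$.*

**Proof:** Let $\pi$ be the longest common prefix of the words, and let $a<r$ be its length. Take witnessing ancestors $z,z'$ of $w$. In the tree $B_{5s}(v)$, the path between them consists of two directed paths of length $2s+r-a$ that end at $v\pi$. The directed paths from $z$ and $z'$ to $w$ first meet at a vertex of this path, and the orientations force that vertex to be $v\pi$.

Thus $v\pi$ is an ancestor of $w$ at depth at most $a-1$. In particular $a\ge1$, and $w$ is within distance $2a-1$ of $v$. For $r=2$ we get $a=1$ and $w=v\pi$. □

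**Lemma 25** *For each $\eta>0$ there is an event $\mathcal T$ of probability $1-o(1)$ such that, for every $J\subseteq[K]^r$ and every polynomial $g$ that avoids $J$,*
$$\Pr\big(\mathcal T\text{ holds and }g\text{ is a model of }D_T\mid\mathcal H_0^{W_J}\big)\le n^{-cH_v(J)+\eta}.$$

**Proof:** We include cleanness of $v$ in $\mathcal T$; then $H_v(J)$ is $\mathcal H_0^{W_J}$-measurable. For $0\le t<T-2s-r$ put $z(t)=(x_{v\omega}(t+2s+1))_{\omega\in[K]^r}$. Composing tables gives a function $\phi$ with $x_v(t+2s+r+1)=\phi(z(t))$.

By Lemma 15, the prediction $g(x(t+2s+r))$ and the coordinates of $z(t)$ outside $J$ are $\mathcal H_t^{W_J}$-measurable. Let $I_t$ indicate that this prediction is correct, and put $\rho_t=E[I_t\mid\mathcal H_t^{W_J}]$. Since $I_t$ is $\mathcal H_{t+1}^{W_J}$-measurable,
$$E\Big[\prod_tI_t/\rho_t\ \Big|\ \mathcal H_0^{W_J}\Big]\le1,\tag{4}$$
where $0/0=0$.

Let $Q_J(z)$ be the probability that $\phi(z)$ is unchanged when the coordinates $\omega\in J$ are redrawn independently from $p_{v\omega}$. For $Z$ as in Definition 2, we have $E[-\ln Q_J(Z)]=H_v(J)$ and $E[1/Q_J(Z)]\le q$. Hence, for fixed $\zeta>0$,
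$$E[-\ln(Q_J(Z)+\zeta)]\ge H_v(J)-q\zeta .$$
Let $\mathcal T$ also require that the quantity in Corollary 21(i) is at most $\zeta$, and that for all $J$,
$$\sum_t-\ln(Q_J(z(t))+\zeta)\ge c\big(H_v(J)-2q\zeta\big)\ln n .$$
The summands are bounded, so $\mathcal T$ holds whp by Corollary 21.

On $\mathcal T$, a correct prediction has $\rho_t\le Q_J(z(t))+\zeta$. If $g$ is a model, the product in (4) is therefore at least $n^{cH_v(J)-2cq\zeta}$. Take $\zeta=\eta/(2cq)$ and use Markov's inequality. □

**Proof of the upper bound in Theorem 10(i):** For a polynomial $g$ with at most $|S|$ variables, let $U(g)$ be the set of $i\in S$ for which $g$ avoids all words starting with $i$. By Lemma 24, at least $|S|-|U(g)|$ of its variables lie in $B_{5s}(v)$. By Lemma 6(i), whp at most $n^{|U|+\eta}$ such polynomials have $U(g)=U$.

Apply Lemma 25 with $J=U\times[K]^{r-1}$, then Markov's inequality and (1). With high probability, for all $U\subseteq S$,
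$$|\{g: g\text{ is a model with }U(g)=U\}|\le n^{|U|-cH_v(U)+4\eta}.\tag{5}$$
Sum over $U$ and take $\eta$ small. □

**Proof of Theorem 10(iii) and (iv):** Suppose $\tau_v\le c-\varepsilon$. For nonempty $U\subseteq S$ we then have $H_v(U)\ge1/c$ and $|U|-cH_v(U)\le-\varepsilon/c$. For small $\eta$, inequality (5) shows that every model $g$ counted by $N_v(T)$ has $U(g)=\emptyset$. Its support thus contains, for each $i\in S$, exactly one gene attached to words starting with $i$, and no other genes. There are at most $n^\eta$ polynomials of this kind.

For $\omega\in[K]^r$, let $J_\omega$ be the set of all other words with the same first letter. If a gene in the support of $g$ is attached only to $\omega$, then $g$ avoids $J_\omega$. By Lemma 25 and a union bound, whp no such $g$ is a model when $cH_v(J_\omega)\ge3\eta$. We have shown that, outside an event of vanishing probability:

(∗) If $cH_v(J_\omega)\ge3\eta$ for all $\omega$ with first letter in $S$, then every variable of every model counted by $N_v(T)$ is attached to at least two words.

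For (iv), take $r=2$ and $\eta\le c\varepsilon/3$. The condition $m_v\ge\varepsilon$ implies the hypothesis of (∗). By Lemma 24, each of these models has support $\{vi:i\in S\}$. By Corollary 21(ii) and the margin condition, every pattern on this set occurs in the data. So the only such model is $h_v$.

For (iii), we show that the hypothesis of (∗) is likely when $r$ is large. In the notation of Definition 2, if $\omega$ starts with $i$, then
$$H_v(J_\omega)\ge H_v(\{i\}\times[K]^{r-1})-I(X_i;Z_\omega).\tag{6}$$
We may estimate the mutual information in the tree. Reveal each $Z_\omega$ independently with probability $1/2$. Let $P_\omega$ be the point mass at $Z_\omega$ if it is revealed, and $p_\omega$ otherwise. Then $1-E\|P_\omega\|_2^2\ge d^*/2$, and $(\Psi^{r-1}P)_i$ is the law of $X_i$ given the revealed values.

By Lemma 8, its mean squared distance from $(\Psi^{r-1}p)_i$ is at most $C\beta^r$. Each particular $\omega$ is revealed with probability $1/2$, so Jensen's inequality gives
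$$E\max_\omega E_Z\|\mathrm{Law}(X_i\mid Z_\omega)-\mathrm{Law}(X_i)\|_2^2\le2C\beta^r .$$
Entropy is uniformly continuous. We can therefore fix $r$ so large that, with probability at least $1-\varepsilon/2$, all the mutual informations in (6) are at most $1/(2c)$.

By (1) and $H_v(\{i\})\ge1/c$, the hypothesis of (∗) then holds for $\eta\le1/9$, apart from an event of vanishing probability. Lemma 24 gives $N_v(T)\le C|B_{2r}(v)|^K$. By Lemma 6(i), this exceeds a sufficiently large constant $M$ with probability at most $\varepsilon/2$. □

## 4 Summary of results and discussion

For one time series of a random network, we have obtained the following answers to Question 4.

1. After $c\ln n$ steps there are $n^{\chi_v(c)+o(1)}$ models with no more variables than the true rule. No algorithm can improve this exponent, even if it knows the rest of the network (Theorem 10(i),(ii)).
2. Once $c$ exceeds $\tau_v$, only a bounded number of these models remain (Theorem 10(iii)).
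3. If the margin is bounded away from zero, the LS-algorithm with preprocessing returns the true rule after $(\tau_v+o(1))\ln n$ steps, which is optimal (Corollary 11).
4. A series of length $O(\ln n)$ reveals a positive fraction of the nonconstant rules exactly when the sensitivity exceeds one (Corollary 12).

These results describe how the dynamics limits the data, as asked in [10]. In a chaotic network, the fact that each input is computed from the previous one costs nothing to leading order. The threshold has the same form as for independent samples. The dynamics enters through the frequencies $p_{vi}$, which need not be uniform: a regulator that rarely changes its value makes $\tau_v$ large, and a frozen one makes it infinite.

In an ordered or critical network almost all genes are nearly constant. No refinement of the algorithm can then make one logarithmic series sufficient for a positive fraction of the nonconstant rules. An experimenter with a logarithmic number of measurements has to restart or perturb the system.

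The theorems are asymptotic and assume synchronous updates and exact measurements. Positivity of the ensemble is used in an essential way in Lemma 17. It would be interesting to know whether Theorem 10 holds for ensembles, such as those consisting only of balanced tables, in which no input pattern is rare. Another open problem is to find the exponent that replaces $\chi_v$ when a few genes may be knocked out or overexpressed at each step.
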